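\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Short Proof of the Global Rate of a Regularized Hessian-Free Inexact Newton-Type Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the global rate of the regularized Hessian-free Newton-type method of Maia, Nascimento, Santos and Silva. The proof sums one inequality for a potential that is linear in the objective gap and the gradient norm. It needs no classification of the iterations, no telescoping product and no nonlinear recurrence. For regularization exponent $\alpha\in(0,1]$ and linear-solver tolerance $\theta\in[0,1)$, it gives $f(x_k)-f(x^*)=\bigO(k^{-2/(2-\alpha)}+\theta/k)$. The original theorem omits the term $\theta/k$, and we show by an example that it is false as stated for every fixed $\theta>0$. The full rate $\bigO(k^{-2/(2-\alpha)})$, which is $\bigO(k^{-2})$ for $\alpha=1$, is proved for exact solves and for inexact solves whose tolerance shrinks with the gradient.

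\vspace{0.5em}
\noindent{\bf keywords} regularized Newton method, Hessian-free, potential function, global rate
\end{abstract}

\section{Introduction}

Newton's method minimizes a smooth convex function $f:\R^n\to\R$ very quickly near a nondegenerate solution, but it needs a safeguard elsewhere. When the Hessian is Lipschitz continuous, cubic regularization \cite{NP} provides one and gives the global rate $\bigO(k^{-2})$. Mishchenko \cite{Mis} and Doikov and Nesterov \cite{DN} obtained the same rate with one linear system per iteration,
\[
(\nabla^2f(x_k)+\lambda_k\I)(x_{k+1}-x_k)=-\nabla f(x_k),
\]
where $\I$ is the identity and $\lambda_k$ is proportional to $\|\nabla f(x_k)\|^{1/2}$.

Maia, Nascimento, Santos and Silva \cite{MNSS} recently introduced an adaptive Hessian-free version of this scheme. It uses finite differences of gradients, as in \cite{GGS}, regularizes with the power $\|\nabla f(x_k)\|^{\alpha/2}$ for some $\alpha\in(0,1]$, and solves each system to a tolerance $\theta$. Their main result \cite[Theorem~5.2]{MNSS} asserts that
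\begin{equation}\label{eq:claim}
f(x_k)-f(x^*)=\bigO\big(k^{-\frac{2}{2-\alpha}}\big).
\end{equation}

Write $F_k:=f(x_k)-f(x^*)$ and $g_k:=\|\nabla f(x_k)\|$. The difficulty in proving such a rate is that a step is only known to reduce $f$ by a multiple of $g_{k+1}^2/\lambda_k$, which is small when $g_{k+1}$ is much smaller than $g_k$. We know of three ways to deal with this.

The first is due to Mishchenko \cite{Mis} and is followed in \cite{MNSS}. It separates the iterations at which the gradient drops sharply from the others, solves a nonlinear recurrence along the others, and argues according to which class is larger. The second is due to Doikov and Nesterov \cite[Theorem~2]{DN}. It bounds the increments of $F_k^{-1/2}$ from below by ratios of consecutive terms, applies the arithmetic--geometric mean inequality to obtain a telescoping product, and estimates the $k$th root of that product by a logarithm. The third, which is the closest to ours, is due to Bergou, Kissami, Takeda and Richt\'arik \cite[Theorem~2.11]{BKTR}. For exact Hessians their Lyapunov function is $V_k=F_k+cg_k^{3/2}$. They prove that it decreases by Young's inequality, use its boundedness to compare it with $g_k$, and then solve the recurrence $V_{k+1}\le V_k-c'V_k^{3/2}$.

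We also add a gradient term to the gap, but we keep the potential linear and let its weights grow. If $\chi$ bounds the distance from the iterates to $x^*$, we take
\begin{equation}\label{eq:Phi}
\Phi_k:=k^3F_k+8\chi k^2g_k .
\end{equation}
For $\alpha=1$ and exact solves, $\Phi_k$ increases by at most a constant per iteration. Hence $k^3F_k=\bigO(k)$, and there is no recurrence left to solve. The paper contributes the following.
\begin{itemize}
\item {\bf A Shorter Proof:} The rate follows by completing a square and summing (Proposition~\ref{prop:potential} and Theorem~\ref{thm:main}). A single residual estimate (Lemma~\ref{lem:step}) replaces Lemmas~3.1--3.4 and Theorem~3.5 of \cite{MNSS}. No result of \cite{MNSS}, or of any other paper, is assumed.

\item {\bf A Necessary Correction:} The algorithm of \cite{MNSS} fixes $\theta\in(0,1)$, and then \eqref{eq:claim} is false (Proposition~\ref{prop:example}). The algorithm keeps $\lambda_k$ above a positive multiple of $\theta$, whereas the proof in \cite{MNSS} uses $\lambda_k=\bigO(g_k^{\alpha/2})$. For that algorithm we prove \eqref{eq:claim} with an additional term $\bigO(\theta/k)$, whose exponent cannot be improved.

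\item {\bf The Full Rate:} The same theorem gives \eqref{eq:claim} itself, for every $\alpha\in(0,1]$ and with no extra assumption on $f$, when the tolerance is zero or $\bigO(g_k^{\alpha/2})$.
\end{itemize}

Several ingredients are standard. Polynomial weights combined with a free step length of order $1/k$ appear in the analysis of contracting-point methods \cite{DNc}. Time-weighted potentials involving the gap and the squared gradient norm are used for first-order methods \cite{DW}. The residual estimate \eqref{eq:prox} below is the relative error criterion of Solodov and Svaiter \cite{SS}, and descent of a regularized Newton step is derived from the same residual in \cite{DMN}. Tolerances that shrink with the gradient go back to \cite{DES}. To our knowledge, the use of \eqref{eq:Phi} and the correction of \eqref{eq:claim} are new.

Section~2 fixes the assumptions, Section~3 treats one step, and Section~4 states the algorithm and bounds its parameters. The rate and the counterexample are in Section~5.

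\section{Preliminary Results}

This section records the setting. We minimize $f$ over $\R^n$, with the Euclidean norm on vectors and the spectral norm on matrices. We need two of the four assumptions of \cite{MNSS}, and we keep their labels.

\medskip
\noindent{\bf Assumption A:} The function $f$ is convex and twice differentiable, and for some $H>0$,
\[
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le H\|s\|^2\qquad\forall x,s\in\R^n .
\]
{\bf Assumption C:} The set $\mathcal{L}(x_1):=\{x: f(x)\le f(x_1)\}$ is bounded, where $x_1$ is the starting point.

\medskip
Since $\mathcal{L}(x_1)$ is compact, $f$ has a minimizer $x^*$, and there is $M>0$ with $\|\nabla f\|\le M$ on $\mathcal{L}(x_1)$. In particular $f$ is bounded below, which is Assumption~B of \cite{MNSS}. Their Assumption~D asks that the Hessian approximation $B$ satisfy $\|B-\nabla^2f(x)\|\le\kappa_B\|\nabla f(x)\|^{\alpha/2}$. We do not impose it.

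\section{The regularized inexact quasi-Newton step}

Here we describe a trial step of the method and show that it is accepted once the regularization is large enough. Fix $\alpha\in(0,1]$, $\zeta>2$ and $\kappa_B>0$. Given $x$ with $g:=\|\nabla f(x)\|>0$, a scale $\sigma>0$ and a tolerance $\theta\in[0,1)$, put
\begin{equation}\label{eq:lambda}
\lambda:=\max\Big\{[2(1+\theta)]^{\alpha/2}\sqrt{\sigma g^\alpha},\ \zeta\theta\Big\},
\qquad h:=\frac{\kappa_B\,g^{\alpha/2}}{4\sqrt n\,\sigma}.
\end{equation}
Let $A$ be the matrix with columns $(\nabla f(x+he_j)-\nabla f(x))/h$, $j=1,\dots,n$, and let $B:=(A+A^\top)/2$. A \emph{trial step} is any $s$ with
\begin{equation}\label{eq:inexact}
\|(B+\lambda\I)s+\nabla f(x)\|\le\theta\min\{g,\|s\|\}.
\end{equation}
It is \emph{accepted} if
\begin{equation}\label{eq:tests}
f(x+s)\le f(x)-\frac\lambda2\|s\|^2
\qquad\text{and}\qquad
\|\nabla f(x+s)\|\le2\lambda\|s\| .
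\end{equation}
By Assumption~A, each column of $A-\nabla^2f(x)$ has norm at most $Hh$. Since the Hessian is symmetric, we obtain the usual finite-difference bound (cf.\ \cite{GGS})
\begin{equation}\label{eq:fd}
\|B-\nabla^2f(x)\|\le\|A-\nabla^2f(x)\|\le\sqrt n\,Hh=\frac{H\kappa_B}{4\sigma}\,g^{\alpha/2}.
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumption~A hold, let $0<g\le M$, and put $\eta:=\frac14-\frac1{2\zeta}>0$. If
\[
\sigma\ge\hat\sigma:=\max\left\{\Big(\frac{H\kappa_B}{4\eta}\Big)^{2/3},\ \frac{2HM^{1-\alpha}}{\eta}\right\},
\]
then a trial step exists, and every trial step is accepted.
\end{lemma}

\begin{proof}
Since $\lambda^2\ge\sigma g^\alpha$, the bound \eqref{eq:fd} and the choice of $\hat\sigma$ give
\[
\|B-\nabla^2f(x)\|\le\eta\lambda\qquad\text{and}\qquad 2Hg\le\eta\lambda^2 .
\]
Thus $B+\lambda\I$ is positive definite, and \eqref{eq:inexact} has a solution. As $\theta\le\lambda/\zeta$, every solution $s$ satisfies
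\begin{equation}\label{eq:res}
\|\nabla f(x)+\nabla^2f(x)s+\lambda s\|\le\Big(\frac1\zeta+\eta\Big)\lambda\|s\|=\Big(\frac12-\eta\Big)\lambda\|s\| .
\end{equation}
Taking the inner product of the vector on the left with $s$, and using $\nabla^2f(x)\succeq0$, we get $\lambda\|s\|^2-g\|s\|\le\frac\lambda2\|s\|^2$. Hence $H\|s\|\le2Hg/\lambda\le\eta\lambda$, and Assumption~A turns \eqref{eq:res} into
\begin{equation}\label{eq:prox}
\|\nabla f(x+s)+\lambda s\|\le\frac\lambda2\|s\| .
\end{equation}
Both tests follow from \eqref{eq:prox}. Indeed, $\|\nabla f(x+s)\|\le\frac32\lambda\|s\|$, and by convexity
\[
f(x)-f(x+s)\ge-\langle\nabla f(x+s),s\rangle\ge\frac\lambda2\|s\|^2.\qedhere
\]
\end{proof}

\section{Analysis of Algorithm 1}

We now state the method, allowing the tolerance to depend on the iteration, and bound its regularization parameters.

\begin{mdframed}
\textbf{Algorithm 1.}\\[0.2cm]
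\textbf{Step 0.} Take $x_1\in\R^n$, $\sigma_1>0$, $\alpha\in(0,1]$, $\zeta>2$ and $\kappa_B>0$. Put $k:=1$.\\
\textbf{Step 1.} Stop if $\nabla f(x_k)=0$. Otherwise pick $\theta_k\in[0,1)$, and let $i$ be the least nonnegative integer with $2^i\sigma_k\ge2\sigma_1$.\\
\textbf{Step 1.1.} Compute $\lambda$ and a trial step $s$ from \eqref{eq:lambda}--\eqref{eq:inexact} with $(x,\sigma,\theta)=(x_k,2^i\sigma_k,\theta_k)$.\\
\textbf{Step 1.2.} If there is no trial step, or if $s$ violates \eqref{eq:tests}, increase $i$ by one and return to Step~1.1.\\
\textbf{Step 2.} Put $s_k:=s$, $\lambda_k:=\lambda$, $x_{k+1}:=x_k+s_k$ and $\sigma_{k+1}:=2^{i-1}\sigma_k$. Increase $k$ by one and return to Step~1.
\end{mdframed}

With $\theta_k\equiv\theta\in(0,1)$ this is Algorithm~1 of \cite{MNSS}. We have only made explicit what happens at a stationary point and when \eqref{eq:inexact} has no solution. To treat all tolerance rules of interest at once, we fix $\bar\theta,\tau\ge0$ such that
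\begin{equation}\label{eq:tol}
\theta_k\le\bar\theta+\tau g_k^{\alpha/2}\qquad\text{for all }k,
\end{equation}
where, as before, $g_k=\|\nabla f(x_k)\|$. A fixed tolerance $\theta$ corresponds to $(\bar\theta,\tau)=(\theta,0)$, exact solves to $(0,0)$, and the rule $\theta_k=\frac12\min\{1,g_k^{\alpha/2}\}$ to $(0,\frac12)$.

\begin{corollary}\label{cor:lambda}
Let Assumptions~A and~C and condition \eqref{eq:tol} hold, and put $\sigma_{\max}:=\max\{2\sigma_1,\hat\sigma\}$. Then every inner loop of Algorithm~1 is finite, and
\begin{equation}\label{eq:L}
\lambda_k\le Lg_k^{\alpha/2}+\zeta\bar\theta,\qquad\text{where } L:=\max\{\sqrt{8\sigma_{\max}},\,\zeta\tau\}.
\end{equation}
\end{corollary}

\begin{proof}
Accepted steps do not increase $f$, so $g_k\le M$. Suppose that $\sigma_k<\sigma_{\max}$, as is the case for $k=1$. By Lemma~\ref{lem:step}, the inner loop ends no later than the first $i$ with $2^i\sigma_k\ge\sigma_{\max}$, so $\sigma_{k+1}<\sigma_{\max}$. The accepted scale is therefore always $2\sigma_{k+1}<2\sigma_{\max}$. Now \eqref{eq:L} follows from \eqref{eq:lambda}, \eqref{eq:tol} and $[2(1+\theta_k)]^{\alpha/2}\le2$.
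\end{proof}

Note that $L$ does not depend on $\bar\theta$.

\section{Global Convergence Analysis}

We first prove the rate, and then show that a fixed positive tolerance really does slow the method down.

\subsection{The Global Convergence}

Let $\chi>0$ satisfy $\|x_k-x^*\|\le\chi$ for all $k$. Such a constant exists by Assumption~C. By convexity, the gap $F_k=f(x_k)-f(x^*)$ satisfies
\begin{equation}\label{eq:convex}
0\le F_k\le\langle\nabla f(x_k),x_k-x^*\rangle\le\chi g_k .
\end{equation}
The following estimate uses only \eqref{eq:convex} and the acceptance tests.

\begin{proposition}\label{prop:potential}
At every iteration of Algorithm~1, the potential $\Phi_k=k^3F_k+8\chi k^2g_k$ satisfies
\begin{equation}\label{eq:potential}
\Phi_{k+1}-\Phi_k\le\chi k^2\Big(\frac{256\chi\lambda_k}{k}-g_k\Big).
\end{equation}
\end{proposition}

\begin{proof}
For any $t\ge0$, the tests \eqref{eq:tests} and $(\|s_k\|-2t)^2\ge0$ give
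\[
F_{k+1}+tg_{k+1}\le F_k-\frac{\lambda_k}{2}\|s_k\|^2+2t\lambda_k\|s_k\|\le F_k+2\lambda_kt^2 .
\]
Take $t=8\chi/(k+1)$ and multiply by $(k+1)^3$. Using $(k+1)^3\le k^3+7k^2$ and \eqref{eq:convex}, we obtain
\[
\Phi_{k+1}\le(k+1)^3F_k+128\chi^2(k+1)\lambda_k\le k^3F_k+7\chi k^2g_k+256\chi^2k\lambda_k ,
\]
which is \eqref{eq:potential}.
\end{proof}

Thus seven eighths of the gradient term in $\Phi_k$ pay for the growth of the weight $k^3$. The remaining eighth will absorb the dependence of $\lambda_k$ on $g_k$.

\begin{theorem}\label{thm:main}
Let Assumptions~A and~C hold, and run Algorithm~1 with tolerances satisfying \eqref{eq:tol}. Then every iterate satisfies
\begin{equation}\label{eq:main}
f(x_k)-f(x^*)\le\chi\Big(\frac{256\chi L}{k}\Big)^{\frac{2}{2-\alpha}}+\frac{128\chi^2\zeta\bar\theta}{k}+\frac{9\chi g_1}{k^3},
\end{equation}
with $L$ as in \eqref{eq:L}. In particular, if $\theta_k\equiv0$, or more generally if $\theta_k\le\tau g_k^{\alpha/2}$ for all $k$, then
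\[
f(x_k)-f(x^*)=\bigO\big(k^{-\frac{2}{2-\alpha}}\big).
\]
\end{theorem}

\begin{proof}
Let $q:=2/(2-\alpha)\le2$. For $a,g\ge0$, the number $ag^{\alpha/2}=(a^q)^{1-\alpha/2}g^{\alpha/2}$ is at most the larger of $a^q$ and $g$, so
\begin{equation}\label{eq:mean}
ag^{\alpha/2}-g\le a^q .
\end{equation}
Insert \eqref{eq:L} into \eqref{eq:potential} at an index $j<k$, and apply \eqref{eq:mean} with $a=256\chi L/j$. This gives
\[
\Phi_{j+1}-\Phi_j\le\chi(256\chi L)^qj^{2-q}+256\chi^2\zeta\bar\theta j .
\]
Summing over $j=1,\dots,k-1$, and noting that $\Phi_1\le9\chi g_1$ by \eqref{eq:convex}, we conclude that
\[
k^3F_k\le\Phi_k\le\chi(256\chi L)^qk^{3-q}+128\chi^2\zeta\bar\theta k^2+9\chi g_1.\qedhere
\]
\end{proof}

This completes the proof of the rate. The numerical constants were chosen to keep the algebra short, and they are larger than those obtained for exact Hessians in \cite{BKTR,DN}.

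The same sum also controls the gradients, for which \cite[Section~4]{DN} uses a separate two-phase argument. The resulting count improves the bound $\bigO(\epsilon^{-2})$ of \cite[Theorem~4.2]{MNSS}.

\begin{corollary}\label{cor:grad}
In the setting of Theorem~\ref{thm:main}, let $\epsilon\in(0,1]$ and suppose that $g_k>\epsilon$ for $k=1,\dots,T$. Then $T=\bigO(\epsilon^{-(2-\alpha)/2}+\bar\theta/\epsilon)$, with a constant depending only on $\chi$, $L$, $\zeta$ and $g_1$.
\end{corollary}

\begin{proof}
Repeat the previous proof with $a=512\chi L/j$, so that only half of the term $-g_j$ is used:
\[
\Phi_{j+1}-\Phi_j\le\frac{\chi j^2}{2}\left[\Big(\frac{512\chi L}{j}\Big)^q+\frac{512\chi\zeta\bar\theta}{j}-g_j\right].
\]
Sum over $j=1,\dots,T$. Since $\Phi_{T+1}\ge0$ and $\sum_{j\le T}j^2g_j>\epsilon T^3/3$, we get
\[
\frac\epsilon3<\Big(\frac{512\chi L}{T}\Big)^q+\frac{512\chi\zeta\bar\theta}{T}+\frac{18g_1}{T^3}.
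\]
One of the three terms exceeds $\epsilon/9$. The claim follows because $1/q=(2-\alpha)/2>1/3$.
\end{proof}

Consequently, the unmodified algorithm of \cite{MNSS} with a fixed tolerance $\theta\le\epsilon^{\alpha/2}$ reaches accuracy $\epsilon$, in the gap or in the gradient, within $\bigO(\epsilon^{-(2-\alpha)/2})$ iterations. This is the count that \eqref{eq:claim} predicts. The experiments in \cite{MNSS} use $\theta\le\epsilon$ and so lie in this range.

\subsection{The Effect of a Fixed Tolerance}

It remains to show that the middle term of \eqref{eq:main} cannot be dropped. We use a power function, a customary test of sharpness; see \cite{WWH} for its use with regularized Newton methods.

\begin{proposition}\label{prop:example}
Fix any $\sigma_1,\alpha,\zeta,\kappa_B$ allowed in Step~0, a tolerance $\theta_k\equiv\theta\in(0,1)$, and an integer $m\ge1$. Put $c:=\min\{\zeta\theta/4,\sigma_1/m\}$, and define $f:\R\to\R$ by
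\[
f(0)=f'(0)=0,\qquad f''(x)=c\min\{|x|,1\}^m .
\]
Then Assumptions~A--D of \cite{MNSS} hold, and every run of Algorithm~1 from $x_1=1$ stays in $[-1,1]$ and satisfies
\[
f(x_k)-f(x^*)\ge\frac{c}{(m+1)(m+2)}\,k^{-1-\frac2m}\qquad\forall k\ge1 .
\]
\end{proposition}

\begin{proof}
The function $f$ is even, convex and coercive, with unique minimizer $x^*=0$, and $f''$ is $cm$-Lipschitz. Hence Assumptions~A--C hold, with $H=cm\le\sigma_1$. Every trial scale $\sigma$ is at least $2\sigma_1$, so \eqref{eq:fd} gives Assumption~D.

The iterates stay in $\mathcal{L}(x_1)=[-1,1]$, where $f(x)=c|x|^{m+2}/((m+1)(m+2))$. The first test in \eqref{eq:tests} and convexity give $\frac{\lambda_k}{2}s_k^2\le f(x_k)-f(x_{k+1})\le|f'(x_k)||s_k|$. Since $\lambda_k\ge\zeta\theta\ge4c$, it follows that
\[
|s_k|\le\frac{|f'(x_k)|}{2c}\le\frac{|x_k|^{m+1}}{2m}.
\]
Put $u_k:=|x_k|^m\le1$. By Bernoulli's inequality,
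\[
u_{k+1}\ge u_k\Big(1-\frac{u_k}{2m}\Big)^m\ge u_k\Big(1-\frac{u_k}{2}\Big)\ge\frac{u_k}{1+u_k}.
\]
Thus the algorithm never stops, and $1/u_{k+1}\le1/u_k+1$. As $u_1=1$, we get $u_k\ge1/k$, which is the stated bound.
\end{proof}

For $m>4/\alpha-2$ we have $1+2/m<2/(2-\alpha)$, so \eqref{eq:claim} fails. For instance, with $\alpha=1$ and $m=3$ the gap is at least a multiple of $k^{-5/3}$. Since $m$ is arbitrary, no rate $\bigO(k^{-\beta})$ with $\beta>1$ holds for the whole problem class when $\theta>0$ is fixed. The cause is the lower bound $\lambda\ge\zeta\theta$ in \eqref{eq:lambda}, so the example applies however accurately the linear systems happen to be solved.

\section{Conclusion}

The global rate of the method of \cite{MNSS} rests on two short estimates. The residual bound \eqref{eq:prox} shows that the adaptive search ends at a bounded scale. The potential inequality \eqref{eq:potential} then gives the rate by summation. For a fixed tolerance $\theta$ the result is $\bigO(k^{-2/(2-\alpha)}+\theta/k)$, and the second term cannot be removed. For exact solves, or for tolerances of order $\|\nabla f(x_k)\|^{\alpha/2}$, it is the rate $\bigO(k^{-2/(2-\alpha)})$ announced in \cite{MNSS}.

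\end{document}
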